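# When the choice of $p$ changes the nearest neighbour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional quasi $p$-norms were proposed as a way to improve nearest neighbour methods, and their concentration is now well understood. Concentration, however, does not say which data point is the nearest. We ask how often the nearest neighbour changes as $p$ runs through $(0,\infty)$. For $M$ uniform points in an $n$-dimensional cube we estimate the expected number of changes for all $n$ and $M$, and find a transition at $\log M\asymp n$. For $1\ll\log M\ll n$ the number is asymptotic to $\sqrt{\log M/(2\pi)}\,\log(n/\log M)$, and the main contribution comes from $p>1$. For $1\ll n\ll\log M$ it is asymptotic to $\sqrt{2n/\pi}\,\log((\log M)/n)$, and the main contribution comes from $p<1$. Fractional exponents therefore dominate in low dimension, not in high dimension. We also prove that all $\ell^p$ distances order two random points in the same way with probability of exact order $n^{-3/16}$.

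## 1 Introduction

Nearest neighbour methods require a choice of distance, usually from the family $\|\mathbf x\|_p=(\sum_i|x_i|^p)^{1/p}$. Aggarwal, Hinneburg and Keim [1] suggested that fractional exponents $p\in(0,1)$ give more contrast in high dimension. The suggestion was tested in [2], and contrast at a fixed $p$ was analysed in [3]. Tyukin, Grechuk, Mirkes and Gorban [4] then proved that, for i.i.d. coordinates with light tails and a finite negative moment, $\|\mathbf x\|_p$ concentrates exponentially fast, uniformly in $p$.

In the benchmarks of [2, 4], classification accuracy nevertheless varies with $p$. There is no contradiction: the classifier uses only the order of the distances, and concentration bounds do not describe that order. This leads to the following question.

*How many times does the nearest neighbour change as $p$ varies, for which $p$ do the changes occur, and how likely is it that there are none?*

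### 1.1 Motivation for varying $p$

If $x_i$ is uniform on $[-1,1]$, then
$$\operatorname{Corr}(|x_i|^p,|x_i|^q)=\frac{\sqrt{(2p+1)(2q+1)}}{p+q+1}=\operatorname{sech}\Big(\frac12\log\frac{2p+1}{2q+1}\Big).\tag{1}$$
Finitely many fixed norms are jointly asymptotically Gaussian (see [5]), so (1) suggests that changes are spread evenly in $\log(2p+1)$. Such limit theorems cannot answer the question. The relevant range of $p$ depends on $n$ and $M$, and the nearest of many points lies in the large deviation range. The suggestion in fact fails when $\log M\gg n$.

The dependence of neighbours on $p$ has been studied empirically in the design of search indexes that serve many exponents at once [6, 7]. The limit of planar Voronoi diagrams as $p\to0$ is found in [8]. To our knowledge, the number of changes has not been determined before in any regime.

### 1.2 Contribution and structure of this work

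Let $R$ be the number of changes, let $L=\log M$, and let $m_M\asymp\sqrt L$ be the expected maximum of $M$ independent standard normal variables. Put
$$b_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}=\sqrt{\frac n{2\pi}}\,\big(1+O(1/n)\big).$$
For uniform data in a cube,

- (i) we give an exact integral formula for $E[R]$;
- (ii) we evaluate it up to an error $O(\sqrt{\min(n,L)})$ for all $n,M\ge2$, and find its asymptotics in the transition window;
- (iii) for $M=2$, we prove that $\mathbb P(R=0)\asymp n^{-3/16}$.

| Regime | Main range of $p$ | Leading term of $E[R]$ | Result |
|---|---|---|---|
| $L\ll n$ | $1<p<n/L$ | $\frac{m_M}{2\sqrt\pi}\log\frac nL$ | Proposition 6, Theorem 1(i) |
| $L\gg n$ | $(n/L)^2<p<1$ | $2b_n\log\frac Ln$ | Proposition 7, Theorem 1(ii) |
| $L\sim\lambda n$ | $p\asymp1$ | a multiple of $\sqrt n$ | Theorem 1(iii) |

*Table 1. A guide to the expected number of changes.*

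Section 2 derives the exact formula by the Kac–Rice method [9] and estimates it by exponential tilting, as in Bahadur and Ranga Rao [10]. Section 3 treats the different ranges of $p$ and combines them in Theorem 1. Section 4 proves (iii). The exponent $3/16$ there comes from the theory of Gaussian power series [11, 12], and the use of strong approximation follows [13]. The corresponding results for polynomials with general independent coefficients [13, 14] hold up to a factor $n^{o(1)}$, whereas our bounds match up to constants. Section 5 discusses consequences and other distributions, and Section 6 concludes.

## 2 Main assumptions and the general formula

### 2.1 The expected number of changes

**Assumption 1.** The points $\mathbf x^1,\dots,\mathbf x^M$ are independent and uniform in $[-1,1]^n$, where $n,M\ge2$. The query is the origin.

Only absolute values matter, so this is equivalent to sampling from $[0,1]^n$ as in [1]. Let $R(I)$ be the number of $p\in I$ for which $\min_j\|\mathbf x^j\|_p$ is attained more than once, and let $R=R((0,\infty))$. Unless stated otherwise, $c$, $C$ and all implied constants are positive and absolute. We write $\phi,\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $H=\phi/\bar\Phi$.

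Fix $p$ and put $a=1/p$. For one data point, the variables $w_i=|x_i|^p$ have density $aw^{a-1}$ on $(0,1)$. Let
$$S=\sum_i w_i,\qquad T=\sum_i w_i\log w_i=p\,\partial_pS.$$
Let $f$ and $F$ be the density and distribution function of $S$. Let $\Delta(s)=E|T_1-T_2|$, where $T_1,T_2$ are drawn independently from the law of $T$ given $S=s$.

This conditional law is explicit. Let $\theta$ be Dirichlet$(a,\dots,a)$ and $B_s=\{\max_i\theta_i\le1/s\}$. Given $S=s$, the vector $(w_i/s)$ is distributed as $\theta$ given $B_s$, and $f(s)$ is proportional to $s^{na-1}\mathbb P(B_s)$. Since $\mathbb P(B_s)$ is non-increasing,
$$na\,\mathbb P(B_s)\le sf(s)/F(s)\le na.\tag{2}$$

**Proposition 1.** *Almost surely, every tie counted by $R$ involves exactly two points and changes the nearest neighbour. Moreover, $E[R(I)]=\int_I\rho(p)\,dp/p$, where*
$$\rho=\binom M2\int_0^nf^2\Delta\,(1-F)^{M-2}\,ds=E\big[g(F^{-1}(V))\big],\qquad g=\frac{f\Delta}{2F},\tag{3}$$
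*and $V$ has density $M(M-1)v(1-v)^{M-2}$ on $(0,1)$.*

**Proof.** Let $S_j,T_j$ refer to $\mathbf x^j$, and fix all coordinates except $\xi=|x^1_1|$. The equation $S_1=S_2$ reads $\xi=\Xi(p)$, where $\Xi$ is smooth on an open set of $p$. Implicit differentiation gives
$$|\Xi'(p)|=\frac{|T_1-T_2|}p\cdot\frac1{p\xi^{p-1}},$$
and the last factor is the density of $w_1$ at $\xi^p$. For measurable $J\ge0$, the area formula gives
$$\int_0^1\sum_{p:\,\Xi(p)=\xi}J(p)\,d\xi=\int J|\Xi'|\,dp.$$
Take $J$ to be the indicator that $p\in I$ and $S_j\ge S_2$ for all $j\ge3$. Integrating over the fixed coordinates and summing over pairs gives (3). If $J$ also requires $\Xi'=0$, or a third tie, the result is zero. So these events almost surely do not occur. $\square$

Throughout, $\ell=-\log F(s)$, so that $\ell=-\log V$ in (3). The density of $MV$ is at most $e^2ye^{-y}$. Hence
$$\mathbb P(|\ell-L|>y)\le Ce^{-cy}.\tag{4}$$

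### 2.2 A conditional central limit theorem

To estimate $\Delta$ we need the following auxiliary result, whose constants depend on $B$.

**Proposition 2.** *Let $(\xi_j,\zeta_j)$, $j\le k$, be independent centred vectors with $E\xi_j\zeta_j=0$, $E\xi_j^2=E\zeta_j^2\in[1/2,2]$ and $\sum E\xi_j^2=k$. Suppose that all fourth moments, and the densities of the $\xi_j$, are at most $B$. Put $(X,Z)=k^{-1/2}\sum(\xi_j,\zeta_j)$. Let $f_X$ be the density of $X$, and let $\Delta_X(y)$ be the mean absolute difference of two independent draws of $Z$ given $X=y$. For large $k$, the continuous versions satisfy, uniformly in $y$,*
$$f_X=\phi+O(k^{-1/2}),\qquad\|f_X-\phi\|_1=O(k^{-1/4}),\qquad f_X^2\Delta_X=\frac2{\sqrt\pi}\phi^2+O(k^{-1/4}).$$

**Proof.** Let $\chi_j(\omega,\eta)$ be the characteristic function of $(\xi_j,\zeta_j)/\sqrt k$, and let $|\eta|\le k^{1/4}$. For a small $\delta>0$ and $|\omega|\le\delta\sqrt k$, Taylor's formula gives the standard bound
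$$\Big|\prod_j\chi_j-e^{-(\omega^2+\eta^2)/2}\Big|\le Ck^{-1/2}e^{-(\omega^2+\eta^2)/8}.$$
For $|\omega|>\delta\sqrt k$, bounded density and variance give $|\chi_j(\omega,0)|\le1-c$. Also $|\chi_j(\omega,\eta)-\chi_j(\omega,0)|\le2k^{-1/4}$, and $\int|\chi_j|^2d\omega\le C\sqrt k$ by Plancherel's theorem. This range therefore contributes exponentially little to $\int|\prod\chi_j|\,d\omega$, even if two factors are omitted. Fourier inversion yields
$$\Psi(y,\eta):=f_X(y)E[e^{i\eta Z}\mid X=y]=\phi(y)e^{-\eta^2/2}+O(k^{-1/2}).$$
Taking $\eta=0$ gives the first claim, and Chebyshev's inequality then gives the second.

Expanding $Z^2$ and using $E\zeta_j=0$, we obtain
$$|E[Z^2e^{i\omega X}]|\le C\min(1+\omega^2,k)\max_{j\ne l}\prod_{m\ne j,l}|\chi_m(\omega,0)|.$$
The right side has bounded integral, so $f_X(y)E[Z^2\mid X=y]\le C$. Finally,
$$f_X^2\Delta_X=\frac2\pi\int_0^\infty\frac{\Psi(y,0)^2-|\Psi(y,\eta)|^2}{\eta^2}\,d\eta.$$
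By the second moment bound, the integrand is at most $C\min(1,\eta^{-2})$. Restrict the integral to $[k^{-1/4},k^{1/4}]$ and insert the approximation of $\Psi$. Each step costs $O(k^{-1/4})$. $\square$

### 2.3 Exponential tilting and the general estimate

For $t\ge0$, let $E_t$ denote expectation when the $w_i$ have density proportional to $w^{a-1}e^{-tw}$ on $(0,1)$. Tilting does not alter conditional laws given $S$. Let $\mu=\mu_t$ and $\sigma^2=\sigma_t^2$ be the tilted mean and variance of $w$. Let $z$ be the residual of $w\log w$ after linear regression on $1$ and $w$, and let $\tau^2=\tau_t^2=E_tz^2$. The relative entropy of the tilt is
$$K_t=-t\mu_t-\log E[e^{-tw}]=\int_0^tr\sigma_r^2\,dr.$$
This is the rate $\Lambda^-(p,\delta,\nu)$ of [4] at $(1-\delta)^p=\mu_t/\mu_0$.

For $s\le n\mu_0$ we always choose $t$ so that $n\mu_t=s$, and we put
$$\kappa=t\sigma\sqrt n,\qquad\alpha=\min(a,1),\qquad N=n\alpha.$$
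Chernoff's inequality gives $nK_t\le\ell$. If $q$ is the tilted density at $w=1$, integration by parts gives
$$t\mu=a-q,\qquad t\sigma^2=\mu-q(1-\mu),\qquad\text{and hence}\quad\kappa^2\le na.\tag{5}$$
Direct integration gives $\sigma_0^2\asymp\alpha/(1+a)^2$ and $\tau_0/\sigma_0=p/(2p+1)$.

We use standard facts about one-dimensional log-concave laws (see [15, 16]). After standardisation, the density is at most $1$, is at least $c$ on $[-c,c]$, and has exponential tails. For a non-negative log-concave variable, the standard deviation is at most the mean. We also use the function $h(y)=(1+y)\log(1+y)-y$, which satisfies $0\le h(y)\le y^2$ and $|h(y)-y^2/2|\le|y|^3$ for $y\ge-1$.

**Proposition 3.**

- (a) *$E_t(w-\mu)^4\le C\sigma^4/\alpha$ and $E_tz^4\le C\tau^4/\alpha$.*
- (b) *If $a\le1$, then $\sigma\asymp\tau\asymp\sqrt a/(1+t)$. If $a\ge1$, then $\tau\asymp\sigma^2/\mu$ and $\sigma\le\min(\mu,1-\mu)$.*
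- (c) *If $\ell\le cN$, then $\sigma_t$, $\tau_t$ and $nK_t$ equal $\sigma_0$, $\tau_0$ and $\kappa^2/2$, respectively, up to factors $1+O(\sqrt{\ell/N})$.*

**Proof.** Let $a\le1$. The density of $v=(1+t)w$ lies between $cav^{a-1}\mathbb 1_{v<1}$ and $Cav^{a-1}e^{-v}$. If $\beta_0+\beta_1v+\beta_2v\log v$ is centred, then $|\beta_0|\le Ca(|\beta_1|+|\beta_2|)$. Its second moment is therefore of order $a(\beta_1^2+\beta_2^2)$, and its fourth moment is $O(a(\beta_1^2+\beta_2^2)^2)$. This gives (a) and (b).

Let $a\ge1$. Then $w$ is log-concave, so $\sigma\le\min(\mu,1-\mu)$. Put $\delta=\sigma/\mu\le1$ and $\xi=(w-\mu)/\sigma$. Up to an affine function, $w\log w$ equals $\mu h(\delta\xi)$. The function $h(\delta\xi)/\delta^2$ lies between $0$ and $\xi^2$, and its second derivative is at least $1/2$ on $[-c,c]$. Its regression residual thus has second and fourth moments of order $1$. This again gives (a) and (b).

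For (c), note that $\partial_t\sigma^2=-E_t(w-\mu)^3$ and $\partial_t\tau^2=-E_t[z^2(w-\mu)]$. By (a) and Cauchy–Schwarz, $|\partial_t\log\sigma|$ and $|\partial_t\log\tau|$ are at most $C\sigma/\sqrt\alpha$. Hence, while $\vartheta=t/(1+a)$ is small, the three approximations hold with factors $1+O(\vartheta)$, and $nK_t\asymp N\vartheta^2$. Since $K_t$ increases and $nK_t\le\ell$, we get $\vartheta\le C\sqrt{\ell/N}$. $\square$

Let $\rho^+$ be the part of the integral (3) over $s>n\mu_0$.

**Proposition 4.** *There is an absolute $N_0$ such that, for $N\ge N_0$ and $s\le n\mu_0$,*
$$g(s)=\frac{\tau H(\kappa)}{\sqrt\pi\,\sigma}\big(1+O(N^{-1/4})\big),\qquad\ell=nK_t-\frac{\kappa^2}2-\log\bar\Phi(\kappa)+O(N^{-1/4}).\tag{6}$$
*If $N\ge N_0$ or $a\ge1$, then*
$$g(s)\le C\frac\tau\sigma(1+\kappa)\quad(s\le n\mu_0),\qquad\rho^+\le Ce^{-cM}\frac p{2p+1}.\tag{7}$$

**Proof.** Put $d=\lceil1/a\rceil$, and split the coordinates into $k=\lfloor n/d\rfloor\asymp N$ groups of sizes between $d$ and $2d$. We apply Proposition 2 under $E_t$ to the normalised group sums of $(w_i-\mu,z_i)$. The moment conditions follow from Proposition 3(a). For $a\ge1$, the density condition follows from log-concavity.

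For $a<1$, a group of size $j$ has $1\le ja\le4$. The tilted probability of $w\le r$ is at most $(e(1+t)r)^a$, because $\int_0^1av^{a-1}e^{-v}dv\ge e^{-a}$. The upper bound in (2) persists under tilting, since $e^{-tr}$ decreases. So the density of the group sum at $r$ is at most
$$\frac{ja}r\min\big(1,(e(1+t)r)^{ja}\big)\le4e(1+t).$$
Its standard deviation is of order $1/(1+t)$, so the density condition holds.

Now $X=(S-s)/(\sigma\sqrt n)$, and undoing the tilt gives
$$f(s)=\frac{e^{-nK_t}f_X(0)}{\sigma\sqrt n},\qquad F(s)=e^{-nK_t}\int_0^\infty f_X(-y)e^{-\kappa y}dy,\qquad\Delta(s)=\tau\sqrt n\,\Delta_X(0).$$
With $\phi$ in place of $f_X$, the integral equals $e^{\kappa^2/2}\bar\Phi(\kappa)\asymp1/(1+\kappa)$. The replacement costs $O(N^{-1/4}/(1+\kappa))$. This proves (6), and with it the bound on $g$ for $N\ge N_0$.

If $a\ge1$ and $n<N_0$, log-concavity of $X$ gives $f/F\le C(1+\kappa)/\sigma$. The tilted density of $S-w_1$ is at most $1/\sigma$, and that of $S$ at $s$ is at least $c/\sigma$. Thus $E_t[|z_1|\mid S=s]\le C\tau$ and $\Delta\le C\tau$, which gives the bound on $g$.

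In both cases, taking $t=0$ gives $f\le C/(\sigma_0\sqrt n)$ and $F(n\mu_0)\ge c$. Also $\int f\Delta\,ds\le2E|\sum z_i|\le2\tau_0\sqrt n$. The bound on $\rho^+$ follows. $\square$

## 3 The number of changes

### 3.1 Very large and very small $p$

**Proposition 5.** *If $p\ge1$, then $\rho\le C\sqrt{n/p}$. If $p\le1$, then $\rho\le C\sqrt n\min(1,p(1+L/n)^2)$.*

**Proof.** We first show that, for $s\le n\mu_0$,
$$g\le C\sqrt N\quad(p\ge1,\ N\ge N_0),\qquad g\le C\sqrt n\min\big(1,p(1+\ell/n)^2\big)\quad(p\le1).\tag{8}$$
The first bound follows from (5), (7) and Proposition 3(b). For $p\le1$, the same facts give
$$g\le C\big(\sigma/\mu+\sqrt n\,t\sigma^2/\mu\big)\le C\sqrt n.$$
Put $u=-\log|x_i|$ and $m=2(1+\ell/n)$. The entropy inequality $K_t\ge E_tu/2-\log E[e^{u/2}]$ gives $E_tu\le m$. Since $1-w\le pu$, we have $\sigma\le1-\mu\le pm$. If $pm\le1/2$, then $\mu\ge1/2$ and $t\le2a$, so $g\le C\sqrt n\,pm^2$. Otherwise $pm^2\ge1$. This proves (8). Averaging by (4) and adding $\rho^+$ settles all cases except $p\ge1$, $N<N_0$.

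In that case let $\mathcal E=\log S-T/S\ge0$ be the entropy of $(w_i/S)$. By (2), $g\le N\,E[\mathcal E\mid S=s]$. For $s\le1$ the conditional law is Dirichlet, and the expectation equals $\psi(na+1)-\psi(a+1)\le2N$, where $\psi$ is the digamma function. For $s>1$,
$$F(s)\ge F(1)=\Gamma(a+1)^n/\Gamma(na+1)\ge c,$$
so the density of $V$ is bounded there. Since $E[\mathcal E;S>1]\le E[S-T]\le2N$, we obtain $\rho\le CN^2\le C\sqrt N$. $\square$

### 3.2 Dimension large compared with $\log M$

**Proposition 6.** *If $L\le N$, then*
$$\rho=\frac{m_M}{\sqrt\pi}\,\frac p{2p+1}\Big(1+O\big((L/N)^{1/8}\big)\Big).$$

**Proof.** If $L/N$ is bounded away from zero, the claim is only an upper bound and follows from Proposition 5. So let $L/N$ be small, and in particular $N\ge N_0$. Define $\kappa_0$ by $\bar\Phi(\kappa_0)=V$. Integration by parts gives
$$E[H(\kappa_0)]=M(M-1)\int_{\mathbb R}\phi^2\bar\Phi^{M-2}\,dy=m_M.\tag{9}$$
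(The same integral counts the vertices of a Gaussian polygon [17].) We compare (3) with (9) on three ranges.

Let $s\le n\mu_0$ and $\ell\le cN$, and put $\delta=\sqrt{\ell/N}+N^{-1/4}$. By (6) and Proposition 3(c),
$$|\log\bar\Phi(\kappa)-\log\bar\Phi(\kappa_0)|\le C\delta(1+\kappa^2).$$
We have $(-\log\bar\Phi)'=H$ and $0<H'<1$, with $H(y)\asymp1+|y|$ for $y\ge-1$. Hence $H(\kappa)=H(\kappa_0)(1+O(\delta))$, and
$$g=\frac{H(\kappa_0)}{\sqrt\pi}\,\frac p{2p+1}\big(1+O(\delta)\big).$$
By (4), the averaged relative error is $O((L/N)^{1/4})$.

If $\ell>cN$, then (8) gives $g\le C(1+\ell)^3p/(2p+1)$, while $H(\kappa_0)\le C(1+\ell)$. By (4), this range is exponentially small in $N$.

For $s>n\mu_0$, apply Proposition 2 with $t=0$ and $y=(s-n\mu_0)/(\sigma_0\sqrt n)$. Then $F=\Phi(y)+O(N^{-1/4})$, and
$$\rho^+=\frac p{2p+1}\binom M2\int_0^\infty f_X^2\Delta_X(1-F)^{M-2}\,dy.$$
The function $M^2(1-v)^{M-2}$ is bounded and Lipschitz on $[1/4,1]$, uniformly in $M$. The range $y>N^{1/8}$ contributes at most $CE[|Z|;X>N^{1/8}]\le CN^{-1/8}$. On the rest we insert the Gaussian approximations. The result is $p/(\sqrt\pi(2p+1))$ times the corresponding part of (9), plus an error $O(N^{-1/8}p/(2p+1))$. $\square$

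### 3.3 Dimension small compared with $\log M$

Here the nearest neighbour lies far in the tail, and the Gaussian picture of (1) no longer applies.

**Proposition 7.** *If $L\ge n$ and $1\le a\le(L/n)^2$, then $\rho=b_n(1+O(\varepsilon^c))$, where $\varepsilon=a^{-1/2}+\sqrt a\,n/L$.*

**Proof.** By Proposition 5 we may assume that $\varepsilon$ is small, so that $r=L/(2n)\ge2/\varepsilon^2$ is large. By (4), (7) and (8), the range $\ell<L/2$, which includes $s>n\mu_0$, contributes $O(\sqrt n\,\varepsilon)$. Let $\ell\ge L/2$. Since $F(s)\ge\mathbb P(\text{all }w_i\le s/n)=\mu^{an}$,
$$1/\mu\ge e^{r/a}\ge1+r/a.\tag{10}$$
We estimate $g$ in two ways.

*Large $n$.* By (5) and (10), $q\le\mu/(1-\mu)\le a/r$. Therefore
$$t=(a-q)/\mu\ge(1-1/r)(a+r)\ge a+r/2.$$
Under $E_t$, the variable $tw$ is a Gamma$(a)$ variable $\gamma$ conditioned on $\gamma\le t$. By Chebyshev's inequality, the excluded event has probability $O(\varepsilon^2)$. Hence $\xi=(\gamma-a)/\sqrt a$, after conditioning, has bounded moments, and the first four are Gaussian up to $O(\varepsilon)$. Up to an affine function, $tw\log w$ equals
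$$ah(\xi/\sqrt a)=\xi^2/2+O(|\xi|^3/\sqrt a).$$
Thus $t\sigma=\sqrt a(1+O(\varepsilon))$ and $t\tau=2^{-1/2}+O(\varepsilon)$. Since $H(\kappa)=\kappa+O(1)$, formula (6) gives
$$g=b_n\big(1+O(\varepsilon+n^{-1/4})\big).\tag{11}$$
For $n<N_0$, this follows from (8).

*Small $n$.* Suppose that $n\varepsilon^2$ is small. Since $\operatorname{Var}(n\theta_i)\le1/a$, (10) gives $1-\mathbb P(B_s)\le na/r^2\le Cn\varepsilon^2$. Put $A=a\sum h(n\theta_i-1)$. Given $S=s$, we have $T=s\log(s/n)+sA/(na)$. So (2) gives
$$g=\tfrac12\big(1+O(n\varepsilon^2)\big)E|A_1-A_2|,$$
where $A_1,A_2$ are independent copies of $A$ given $B_s$.

Write $\theta_i=\gamma_i/\sum\gamma_j$ with independent Gamma$(a)$ variables. Put $\xi_i=(\gamma_i-a)/\sqrt a$, $y_i=\sqrt a(n\theta_i-1)$ and $Y=\sum\gamma_j/(na)$. Then $Yy_i=\xi_i-\bar\xi$, where $\bar\xi$ is the average, and $Y$ is independent of $\theta$ with mean $1$. Hence the $y_i$ have bounded moments, $\|A\|_2\le Cn$, and
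$$E\Big|A-\tfrac12\sum(\xi_i-\bar\xi)^2\Big|\le Cn/\sqrt a.$$
By the Berry–Esseen theorem and the moment bounds, the quantile coupling puts each $\xi_i$ within $O(a^{-c})$ of a standard normal variable in $L^2$. So $A$ is within $O(n\varepsilon^c)$ of $\chi^2_{n-1}/2$ in $L^1$. Conditioning on $B_s$ changes $E|A_1-A_2|$ by $O(n^{3/2}\varepsilon)$.

The difference of two independent $\chi^2_{n-1}$ variables is distributed as twice the inner product of two independent standard normal vectors in $\mathbb R^{n-1}$. Its mean absolute value is therefore $4b_n$. We conclude that
$$g=b_n\big(1+O(n\varepsilon^{c_1})\big)\tag{12}$$
for an absolute $c_1\in(0,1]$. Use (12) when $n\le\varepsilon^{-c_1/2}$, and (11) otherwise. $\square$

### 3.4 The number of changes for all $p$

**Theorem 1.** *Let Assumption 1 hold and let $L=\log M$.*

*(i) If $L\le n$, then*
$$E[R]=\frac{m_M}{2\sqrt\pi}\log\frac nL+O(\sqrt L),\qquad E[R((0,1])]=\frac{m_M\log3}{2\sqrt\pi}\Big(1+O\big((L/n)^{1/8}\big)\Big).$$

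*(ii) If $L\ge n$, then*
$$E[R]=2b_n\log\frac Ln+O(\sqrt n),\qquad E[R([1,\infty))]=O(\sqrt n).$$

*(iii) If $n\to\infty$ and $L/n\to\lambda\in(0,\infty)$, then*
$$\frac{E[R]}{\sqrt n}\to\frac1{\sqrt\pi}\int_0^\infty t\,\tau_t\,\frac{dp}p\in(0,\infty),$$
*where, for each $p$, the tilt $t$ solves $K_t=\lambda$.*

**Proof.** (i) Proposition 6 applies for $p\le n/L$. Integrating it over $(0,1]$ gives the second formula. Integrating it over $(0,n/L]$ gives $\frac{m_M}{2\sqrt\pi}\log(1+2n/L)+O(m_M)$. By Proposition 5, the range $p>n/L$ contributes $O(\sqrt L)$.

(ii) Integrate Proposition 7 over $(n/L)^2\le p\le1$, noting that $\int\varepsilon^c\,dp/p=O(1)$. By Proposition 5, each of the two remaining ranges contributes $O(\sqrt n)$.

(iii) Fix $p$. The function $K_t$ increases continuously from $0$ to $\infty$. By (5) and (6), $\ell=nK_t+O(\log(2+na))$. So (4) gives $K_t\to\lambda$ in probability, and (6) gives the stated limit $t\tau_t/\sqrt\pi$ for $g/\sqrt n$. By (7) and (8), $\rho/\sqrt n$ has the same limit. Proposition 5 justifies dominated convergence in $p$. $\square$

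## 4 When all $p$-norms agree

For $M=2$, Theorem 1 gives $E[R]=\frac1{2\pi}\log n+O(1)$. We now estimate the probability of no change.

### 4.1 The limiting process

Let $Y$ be the centred stationary Gaussian process with covariance $r(u)=\operatorname{sech}(u/2)$, and let $Q(U)=\mathbb P(Y>0\text{ on }[0,U])$.

FitzGerald, Tribe and Zaboronski [12, Section 3.1] proved that a power series with independent standard real Gaussian coefficients has no root in $[-1+2\epsilon,1-2\epsilon]$ with probability $(C+o(1))\epsilon^{3/8}$. The exponent was found independently in [11]. Evaluated at $\tanh(u/2)$ and normalised, this series is $Y$. Hence
$$Q(U)\asymp e^{-3U/16},\qquad U\ge0.\tag{13}$$
We need this estimate to survive a small change of barrier.

**Proposition 8.** *For all $U\ge0$ and $B\ge1$,*
$$\mathbb P\big(Y(u)>-Be^{-u/6}\text{ on }[0,U]\big)\le CB^{9/8}Q(U),\qquad\mathbb P\big(Y(u)>Be^{-u/6}\text{ on }[0,U]\big)\ge c_BQ(U).$$

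**Proof.** Let $\mathcal A=\{Y>0\text{ on }[0,U]\}$. We use the identity
$$r(u-u')-r(u)r(u')=\tanh(u/2)\tanh(u'/2)\,r(u-u'),$$
familiar from Gaussian power series [18]. It shows that, given $Y(0)=v>0$, the probability of $\mathcal A$ is
$$P(v)=\mathbb P\big(vr(u)+\tanh(u/2)Y(u)>0\text{ on }(0,U]\big).$$
This function is non-decreasing on $[0,\infty)$, and it is log-concave because Gaussian measures are log-concave. Moreover, $P(0)\ge Q(U)$ and $P(1)\bar\Phi(1)\le Q(U)$. Hence $P(v)\le Q(U)e^{C(1+v)}$, and so $E[e^{\lambda Y(0)};\mathcal A]\le C_\lambda Q(U)$ for $\lambda>0$. Applying this on $[k,U]$ and using (13) gives
$$E[e^{\lambda Y(k)}\mid\mathcal A]\le C_\lambda e^{3k/16}.$$

Put $Z=\sum_{k=0}^{\lfloor U\rfloor}e^{-k/6}Y(k)$, which has bounded variance. Hölder's inequality with weights proportional to $e^{-k/6}$ gives $E[e^{\lambda Z}\mid\mathcal A]\le C_\lambda$. Jensen's inequality then gives $E[e^{-\lambda Z}\mid\mathcal A]\ge1/C_\lambda$.

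The function $\beta(u)=E[ZY(u)]$ is at least $e^{-u/6}/2$ on $[0,U]$. For real $\lambda$, the Cameron–Martin formula gives
$$\mathbb P(Y+\lambda\beta>0\text{ on }[0,U])=E\big[e^{\lambda Z-\lambda^2\operatorname{Var}Z/2};\mathcal A\big].$$
Taking $\lambda=-2B$ proves the second bound. Taking $\lambda=2$ proves the first for $B=1$. For general $B$, discard the interval $[0,6\log B]$ and use stationarity and (13). $\square$

### 4.2 The probability of agreement

**Theorem 2.** *Let $\mathbf x,\mathbf y$ be independent and uniform in $[-1,1]^n$. Then, for all $n\ge1$,*
$$c\,n^{-3/16}\le\mathbb P\big(\|\mathbf x\|_p>\|\mathbf y\|_p\text{ for all }p>0\big)\le C\,n^{-3/16}.$$

**Proof.** The probability is at least $2^{-n}$, so we may assume that $n$ is large. Put $D(p)=\|\mathbf x\|_p^p-\|\mathbf y\|_p^p$.

*Coupling.* By the Komlós–Major–Tusnády theorem [19, Section 7.5], a unit Poisson process $\Pi$ and a Brownian motion $W$ can be coupled on an interval of length $m\ge1$ so that
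$$\mathbb P\big(\sup|\Pi(s)-s-W(s)|>C\log m+y\big)\le Ce^{-cy}.$$
Do this independently on $[0,1],[1,2],[2,4],\dots$, and take two independent copies $(\Pi_i,W_i)$ of the result. Call $k\ge1$ *good* if, with $m=2^k$, both copies satisfy on $[0,m]$
$$|\Pi_i(s)-s-W_i(s)|\le m^{1/3},\qquad|W_i(s)|\le m^{0.55},$$
$$|W_i(s)-W_i(s')|\le m^{1/3}\quad\text{whenever }|s-s'|\le m^{0.6}.$$
Call all other $k\ge0$ *bad*, and let $J$ be the largest bad integer. The event that $k$ is bad has probability at most $C\exp(-2^{ck})$, and it is independent of the increments after time $2^k$.

Let $\Gamma$ be the $(n+1)$-th arrival time of $\Pi_1$. Realise the ordered values of $1-|x_i|$ as the first $n$ arrival times divided by $\Gamma$. Their counting function is $N_1(v)=\Pi_1(v\Gamma)$. Define $N_2$ from $\Pi_2$ and $\mathbf y$ in the same way.

Suppose that $2^J\le n$. The good scale $m\in[2n,4n)$ gives $|\Gamma-n|\le Cn^{0.55}$, and then $\Gamma-n=-W_1(n)+O(n^{1/3})$. For $v\in[0,1)$, use the least power of two exceeding $2nv+2^J$. It is a good scale, and $|v\Gamma-vn|\le(vn)^{0.6}$. Hence, for both copies,
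$$N_i(v)-nv=W_i(nv)-vW_i(n)+O\big((nv+2^J)^{1/3}\big).$$

Put $W=W_1-W_2$ and compare
$$D(p)=\int_0^1p(1-v)^{p-1}(N_1-N_2)(v)\,dv,\qquad G(p)=\int_0^1p(1-v)^{p-1}\big(W(nv)-vW(n)\big)\,dv.$$
These have the same covariance. Substitute $2p+1=ne^{-u}$, and put $U=\log(n/3)$, so that $u\le U$ means $p\ge1$. The standard deviation of $G(p)$ is $\varsigma=\sqrt2\,e^{u/2}p/(p+1)$. By (1), $Y=G/\varsigma$ is the process of Section 4.1. The weight in the integrals is a probability density with mean $1/(p+1)$. Jensen's inequality therefore gives an absolute $B\ge1$ with
$$|D(p)/\varsigma-Y(u)|\le B\max(1,2^Je^{-u})^{1/3}e^{-u/6},\qquad0\le u\le U.\tag{14}$$

*Bad scales are negligible.* Let
$$\mathcal B_k=\{J=k,\ Y(u)>-B2^{k/3}e^{-u/6}\text{ on }[0,U]\}.$$
Resample the increments of $W$ on $[0,2^k]$, keep the later increments, and let $Y^*$ be the resulting copy of $Y$. It is independent of the event that $k$ is bad.

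On $\mathcal B_k$ the integer $k+1$ is good, so $|W|\le C2^k$ on $[0,2^k]$. The resampled path obeys the same bound with probability at least $1/2$, independently of $\mathcal B_k$. When both bounds hold, $|Y-Y^*|\le C2^ke^{-u/2}$ on $[0,U]$. By Proposition 8,
$$\mathbb P(\mathcal B_k)\le2\,\mathbb P(k\text{ bad})\,\mathbb P\big(Y^*>-C2^ke^{-u/6}\text{ on }[0,U]\big)\le C2^{9k/8}\exp(-2^{ck})\,Q(U).\tag{15}$$

*Upper bound.* By (14), if $D>0$ everywhere, then either $2^J>n$ or some $\mathcal B_k$ occurs. The first event has probability at most $C\exp(-n^c)$. Summing (15) and using (13) gives the bound $Cn^{-3/16}$.

*Lower bound.* By Proposition 8 and (15), for a large constant $k_0$,
$$\mathbb P\big(Y>Be^{-u/6}\text{ on }[0,U],\ J\le k_0\big)\ge cQ(U).$$
On this event, (14) gives $D>0$ on $[1,\delta n]$, where $\delta=2^{-k_0}/3$. Positivity of $D$ on any set of exponents is increasing in each $|x_i|$ and decreasing in each $|y_i|$. By Harris's inequality [20], such events are positively correlated. It therefore suffices to bound below by constants the probabilities of positivity on $(0,1]$ and on $[\delta n,\infty)$.

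On $[0,1]$, the function $D(p)/(p\sqrt n)$ is a normalised sum of i.i.d. centred, square-integrable elements of the Sobolev space $H^1[0,1]$. By the Hilbert space central limit theorem, it converges in law in $C[0,1]$. By (1), the limit is a positive multiple of a time-changed copy of $Y$ on an interval of length $\log3$. So the lower limit of the first probability is at least $Q(\log3)>0$.

For the second, $\|\mathbf x\|_\infty\ge e^{-1/n}$ with probability $1-1/e$. Independently, $\|\mathbf y\|_\infty\le e^{-A/n}$ with probability $e^{-A}$. Given the latter event,
$$E\|\mathbf y\|_{\delta n}^{\delta n}\le e^{-A\delta}/\delta\le e^{-\delta}/2$$
for a large constant $A$. By Markov's inequality, $\|\mathbf y\|_{\delta n}<\|\mathbf x\|_\infty$ with probability at least $c$. This implies $D>0$ on $[\delta n,\infty)$. $\square$

## 5 Discussion

### 5.1 How much fractional exponents add

By Proposition 6, in high dimension the whole range $(0,1]$ produces asymptotically as many changes as the range $[1,4]$. For a million points, $m_M\approx4.86$, and the expected number of changes in $(0,1]$ tends to about $1.5$ as $n\to\infty$. Trying every fractional exponent then yields, on average, at most about $2.5$ distinct nearest neighbours. This is consistent with the small systematic differences reported in [2], and with the use of $\ell^1$ neighbours as candidates for $\ell^p$ queries in [6, 7].

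In low dimension the picture is reversed. In the plane, Theorem 1(ii) gives $E[R]=\frac2\pi\log\log M+O(1)$, and only $O(1)$ of these changes occur at $p\ge1$.

### 5.2 Other distributions

The boundedness of the fractional contribution is not special to the cube. The next statement covers all three laws used as examples in [4]: uniform, difference of uniforms, and normal.

**Proposition 9.** *Let $M$ be fixed. Suppose that the coordinates are i.i.d., and that $|x_i|$ has a finite fifth moment and a density bounded by a multiple of $1/(1+x)$. Define $\sigma_0,\tau_0$ from $w=|x_i|^p$ as before. Then*
$$\lim_{n\to\infty}E[R((0,1])]=\frac{m_M}{\sqrt\pi}\int_0^1\frac{\tau_0}{\sigma_0}\,\frac{dp}p<\infty.$$

**Proof.** The proof of (3) applies after weighting the area formula by the density of $\xi$. Put $v_p=(|x_i|^p-1)/p$, with $v_0=\log|x_i|$. For $p\in[0,1]$, the densities of $v_p$ are uniformly bounded. The variables $v_p$ and $\partial_pv_p$ are continuous in $p$ in $L^4$, and $1,v_p,\partial_pv_p$ are linearly independent. By compactness, $\tau_0/(p\sigma_0)$ is bounded, and Proposition 2 applies uniformly to the standardised $v_p$ and the standardised residual of $\partial_pv_p$.

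Insert Proposition 2 into (3), discarding $|y|>n^{1/8}$ as in the proof of Proposition 6. By (9), $\rho\sigma_0/\tau_0\to m_M/\sqrt\pi$ uniformly in $p$. $\square$

## 6 Conclusion

Distances that concentrate uniformly in $p$ can still select different nearest neighbours. For uniform data we have determined how often this happens for every dimension and sample size. The changes move from large exponents to fractional ones as $\log M$ passes $n$. For two points, full agreement of all exponents has probability of order $n^{-3/16}$.

The two logarithmic laws and Theorem 2 are proved only for the uniform distribution, and we have not shown that the probability in Theorem 2, multiplied by $n^{3/16}$, converges. The results concern geometry and do not predict accuracy on labelled data. Dependent coordinates, and the probability of no change for $M\ge3$, remain open.
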